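# The Complexity of Tuning Reconnecting Rates in Adaptive Epidemic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study cost-optimal eradication in the adaptive susceptible-infected-susceptible (ASIS) model, where edges at infected nodes are cut and later reconnected. Ogura and Preciado used geometric programming to find the cheapest infection, recovery and cutting rates satisfying their spectral extinction condition, and left the design of the reconnecting rates open. We determine the complexity of this problem when the cost of a reconnecting rate $\psi$ is proportional to $\psi^{-u}$. The answer depends on a lower bound $\omega_0$ for the effective cutting rate over all admissible designs. If $\omega_0\ge 1/u$, all four kinds of rates can be tuned jointly, to any accuracy, in polynomial time. For every $\omega_0<1/u$, the problem is NP-hard to approximate within some constant factor. In that range, unless P = NP, the smallest factor that an efficient algorithm must concede in the reproduction number is $1+\Theta((1/u-\omega_0)^3)$. When the node rates are fixed and uniform and the cutting costs are symmetric, the same statements hold with $1/(2u+1)$ in place of $1/u$. For asymmetric costs on networks of large degree, the hardness below $1/u$ extends to outbreak sizes in the exact Markov process.

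## I. Introduction

A contact network changes in response to the epidemic that it carries, because people suspend contacts during an illness and resume them afterwards. A distancing policy therefore has two parts: how quickly contacts are dropped, and how long they stay dropped. Both parts have a cost, and a planner would like to choose them together.

The feedback between an epidemic and its network was modeled by Gross et al. [1] through rewiring, and by Guo et al. [2] through the temporary removal of edges from a fixed graph. Ogura and Preciado [3] analyzed a model of the second kind on arbitrary graphs with heterogeneous rates. They derived a spectral condition for extinction. In the homogeneous case, it multiplies the static threshold bound by $1+\omega$, where $\omega$ is their *effective cutting rate*. Extending the static framework of [4], they also tuned the infection, recovery and cutting rates by geometric programming.

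The reconnecting rates enter their matrix with both signs, and tuning them is posed as an open problem in [3, Appendix C]. The companion paper [5] tunes them when each kind of rate is the same throughout the network. It observes that the heterogeneous problem is a signomial program, but proves no hardness result. The later theory of positive systems in [6] again relies on posynomial structure. Hardness is known for different problems, such as lowering a spectral radius by deleting edges [7] (see [8] for approximation algorithms) and maximizing a sum of sigmoids under general linear constraints [9]. To our knowledge, the complexity of tuning heterogeneous reconnecting rates has remained open.

In this paper, we show exactly how far efficient tuning extends when the cost of reconnection follows a power law. The problem is convex in suitable variables as long as the effective cutting rate stays above an explicit critical value. It is NP-hard as soon as any lower value is allowed. Below the critical value, we give matching upper and lower bounds, up to constant factors, on the loss that an efficient algorithm must accept. For general costs, we also prove hardness for the exact stochastic process, so a sharper extinction condition would not remove the obstruction.

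## II. ASIS Model and Cost-Optimal Adaptation

In this section, we recall the model of [3] and add the reconnecting rates to its design problem. Let $\mathcal G$ be a connected simple graph with $n\ge2$ nodes and $m$ edges, all present at time zero. Let $x_i(t)$ indicate that node $i$ is infected, and $a_{ij}(t)$ that edge $\{i,j\}$ is present. A susceptible node $i$ is infected at rate $\beta_i\sum_k a_{ik}x_k$, and an infected one recovers at rate $\delta_i$. A present edge is cut at rate $\phi_{ij}x_i+\phi_{ji}x_j$, and a cut edge is reconnected at rate $\psi_{ij}=\psi_{ji}$.

It is shown in [3] that $p_i=E[x_i]$ and $q_{ij}=E[a_{ij}x_i]$ satisfy

$$
\begin{aligned}
\dot p_i&\le-\delta_ip_i+\beta_i\sum_{k\sim i}q_{ki},\\
\dot q_{ij}&\le\psi_{ij}p_i-(\delta_i+\phi_{ij}+\psi_{ij})q_{ij}+\beta_i\sum_{k\sim i}q_{ki},
\end{aligned}\tag{1}
$$

and that the coefficient matrix $M$ of this system is irreducible and Metzler. Hence the infection probabilities decay at rate at least $\bar\lambda$ if

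$$\lambda_{\max}(M)\le-\bar\lambda.\tag{2}$$

A *design* is a choice of all the rates from given intervals $[\underline\beta,\bar\beta]$, $[\underline\delta,\bar\delta]$, $[\underline\phi,\bar\phi]$ and $[\underline\psi,\bar\psi]$. We assume $\underline\beta,\underline\psi>0$, $\underline\phi\ge0$ and $\underline\delta>\bar\lambda>0$. The cost $C$ of a design has one term for each rate. These terms are positive multiples of

$$\beta_i^{-u_1},\qquad (s_i-\delta_i)^{-u_2},\qquad (s_{ij}-\phi_{ij})^{-u_3},\qquad \psi_{ij}^{-u},$$

each shifted to vanish at the cheap end of its interval. Here $s_i>\bar\delta$ and $s_{ij}>\bar\phi$, and the multiples may vary from term to term. The first three forms are those of [3], and the fourth treats $\psi$ as [3] treats $\beta$. For $u=1$, it charges for the mean duration of a cut. The exponents are fixed positive rationals, and the other data are rational inputs.

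**Problem 1 (Eradication with tunable reconnection).** Find a design of minimum cost that satisfies (2).

It is convenient to rewrite (2) with a next-generation matrix, in the spirit of [10]. Put $d_i=\delta_i-\bar\lambda$. For adjacent nodes, define

$$\omega_{ij}=\frac{\phi_{ij}}{d_i+\psi_{ij}},\qquad K_{ij}=\frac{\beta_j}{d_i(1+\omega_{ij})},\tag{3}$$

and let $K_{ij}=0$ otherwise. We call the spectral radius $R=\rho(K)$ the *reproduction number*. Appendix A shows that

$$\lambda_{\max}(M)\le-\bar\lambda\iff R\le1.\tag{4}$$

The *floor* of an instance is $\underline\phi/(\bar\delta+\bar\psi)$. It is the least admissible value of the effective cutting rate $\phi/(\delta+\psi)$ of [3], and it bounds every $\omega_{ij}$ from below. An instance is *symmetric* if $\underline\beta=\bar\beta$, $\underline\delta=\bar\delta$, and $\phi_{ij}$ and $\phi_{ji}$ have the same cost function on every edge.

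## III. Computational Thresholds

In this section, we state our results. For $\Gamma\ge1$, let $C^*(\Gamma)$ be the least cost of a design with $R\le1/\Gamma$. Such a design would still satisfy (2) if all infection rates were multiplied by $\Gamma$. We say that an algorithm has *margin* $\Gamma$ if, whenever $C^*(\Gamma)<\infty$, it finds a design with

$$R\le1+\varepsilon,\qquad C\le C^*(\Gamma)+\varepsilon,$$

in time polynomial in the input length and $\log(1/\varepsilon)$. An algorithm with margin 1 thus solves Problem 1 to any accuracy.

We define the critical value

$$\omega_c=\begin{cases}1/u&\text{for general instances},\\ 1/(2u+1)&\text{for symmetric instances}.\end{cases}$$

Fix $\omega_0\ge0$ and put $\eta=\max(\omega_c-\omega_0,0)$. Theorems 1 and 2 apply to each of the two classes, restricted to instances with floor at least $\omega_0$. Unless stated otherwise, the constants in $O$, $\Omega$ and $\Theta$ depend only on $u$.

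**Theorem 1.** *There is an algorithm with margin $1+O(\eta^3)$. In particular, the margin is 1 when $\omega_0\ge\omega_c$. For $u=1$ and any floor, the margin is at most $e/2$ on general instances and $9/8$ on symmetric instances.*

**Theorem 2.** *There is $c=c(u)>0$ such that, for every $\omega_0<\omega_c$, it is NP-hard to distinguish the following cases, given an instance and a budget $b>0$:*

- *(Y) Some design has $C\le b$ and $R\le e^{-c\eta^3}$.*
- *(N) Every design with $C\le(1+c\eta^2)b$ has $R\ge e^{c\eta^3}$.*

*This holds with fixed, uniform infection and recovery rates. The general instances can be taken to have maximum degree 8. The symmetric instances can be taken to be cubic graphs with the same cost functions on all edges.*

An algorithm with margin $e^{c\eta^3}$ would distinguish these cases. Hence, unless P = NP, the best possible margin is $1+\Theta(\eta^3)$, and no polynomial-time method solves Problem 1 for any $\omega_0<\omega_c$.

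For comparison, Problem 1 is a geometric program for every floor when the reconnecting rates are fixed [3]. If $u\ge1$, it is also convex for every floor when the cutting and recovery rates are fixed (Appendix B). Thus, for $u=1$, either adaptation rate can be tuned alone, whereas joint tuning has a threshold at $\omega=1$, or at $\omega=1/3$ in the symmetric case.

Since (2) is only a sufficient condition for extinction, one might attribute Theorem 2 to the linear bound (1). The next result excludes this for general instances.

**Theorem 3.** *Let $\omega_0<1/u$ and $0<\epsilon<1$. There is $c'>0$ such that, given a general instance with floor at least $\omega_0$ and a budget $b$, it is NP-hard to distinguish the following cases for the exact ASIS process:*

- *(Y) Some design with $C\le b$ satisfies (2) and, from any single infected node, produces at most $1/c'$ infections in expectation.*
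- *(N) For every design with $C\le(1+c')b$, there is a single initial node from which at least $n^{1-\epsilon}$ distinct nodes become infected with probability at least $c'$.*

## IV. Convex Programs for Joint Tuning

In this section, we prove Theorem 1. From now on, we write

$$\alpha=1/u,\qquad\kappa=1+\alpha,\qquad z_{ij}=\psi_{ij}^{-u}.$$

In the variables $(\log\beta_i,d_i,\phi_{ij},z_{ij})$, the designs form a box and $C$ is convex. We use Kingman's theorem [11]: if each entry of a nonnegative matrix is a log-convex function or is identically zero, then the spectral radius is log-convex or identically zero.

### A. General instances

Put $y=\omega^{1/\kappa}$. The second derivative of $\log(1+y^\kappa)$ with respect to $y$ is $\kappa y^{\kappa-2}(\alpha-\omega)/(1+\omega)^2$, so this function is convex precisely on $\omega\le\alpha$. We replace its convex part by the tangent at the inflection point:

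$$G(\omega)=\begin{cases}\log(1+\alpha)+\alpha\big((\omega/\alpha)^{1/\kappa}-1\big),&\omega\le\alpha,\\ \log(1+\omega),&\omega\ge\alpha.\end{cases}$$

The difference $\log(1+\omega)-G(\omega)$ is nonnegative and nonincreasing. It vanishes at $\alpha$ together with its first two derivatives. Therefore

$$\Gamma_0:=(1+\omega_0)e^{-G(\omega_0)}=1+O(\eta^3),\qquad \Gamma_0\le \frac{e^\alpha}{1+\alpha}.$$

Appendix B proves that

$$F(d,\phi,z)=\log d+G\Big(\frac{\phi}{d+z^{-\alpha}}\Big)\tag{5}$$

is jointly concave. Hence the matrix with entries $\hat K_{ij}=\beta_je^{-F(d_i,\phi_{ij},z_{ij})}$ for $i\sim j$ has a convex spectral radius, by Kingman's theorem. Moreover, $K\le\hat K\le\Gamma_0K$. The feasible set of the convex program

$$\text{minimize } C\quad\text{subject to}\quad\rho(\hat K)\le1\tag{6}$$

therefore contains every design with $R\le1/\Gamma_0$, and contains only designs with $R\le1$.

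Both functions in (6) can be evaluated to any precision in polynomial time. They are Hölder continuous on the box, with a fixed exponent and constants of polynomial bit length, because $\log\rho$ is 1-Lipschitz in the logarithms of the nonzero entries. We can thus bisect on a budget $b$ and minimize $\max(C-b,\rho(\hat K)-1)$ by the ellipsoid method [12, Chapter 4]. This gives margin $\Gamma_0$.

### B. Symmetric instances

Exchanging $\phi_{ij}$ with $\phi_{ji}$ on all edges transposes $K$ and preserves $C$. For fixed $z$, both $C$ and $R$ are convex in $\phi$, the latter by Kingman's theorem. Averaging the two designs increases neither quantity, so we may assume $\phi_{ij}=\phi_{ji}$. Then $K$ is symmetric, and its spectral radius is convex and nondecreasing in its entries.

These entries are a fixed multiple of $w(y)=1/(1+y^\kappa)$, and

$$w''(y)=\frac{\kappa y^{\kappa-2}\big((\kappa+1)\omega-(\kappa-1)\big)}{(1+\omega)^3}.\tag{7}$$

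This derivative changes sign at $\omega=(\kappa-1)/(\kappa+1)=1/(2u+1)$. Let $\hat w$ equal $w$ to the right of this point, and the tangent of $w$ at this point to the left. Then $\hat w$ is convex and decreasing, and $w\le\hat w\le(1+O(\eta^3))w$ for $\omega\ge\omega_0$.

Appendix B shows that $y$ is concave in $(\phi,z)$, so $\hat w(y)$ is convex in $(\phi,z)$. Replacing $w$ by $\hat w$ again gives a convex program of the form (6), which is solved in the same way. For $u=1$, on the modified interval, the ratio $\hat w/w=\frac38(3-\sqrt3y)(1+y^2)$ is nonincreasing and hence at most $9/8$. This proves Theorem 1. ∎

## V. Hardness Below the Thresholds

In this section, we prove Theorem 2. In a coloring of the edges of a graph, a *conflict* is a vertex at which two edges have the same color. There is an absolute constant $\gamma\in(0,1)$ for which the following problems are NP-hard on connected simple graphs $H$:

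- **(E)** For cubic $H$, distinguish 3-edge-colorable graphs from those in which every 3-coloring of the edges has conflicts at a fraction at least $\gamma$ of the vertices.
- **(V)** For 4-regular $H$, distinguish 3-colorable graphs from those in which every 3-coloring of the vertices leaves a fraction at least $\gamma$ of the edges monochromatic.

Gap versions of these coloring problems go back to Petrank [13]. Appendix F derives the above forms from Holyer's reduction [14].

Throughout, $\zeta=c_0\eta$, where $c_0>0$ is sufficiently small in terms of $u$. Since $\eta\le\omega_c$, this makes $\zeta$ as small as we need.

### A. Limiting instances

A *limiting instance* has positive real bounds on $\phi$ and $z$, a number $\tau>0$, and nonnegative prices $A_{ij},B_{ij}$ from a fixed finite set. Its cost and matrix are

$$C^\circ=\sum_{(i,j)}A_{ij}(\phi_{ij}-\underline\phi)+\sum_{\{i,j\}}B_{ij}(z_{ij}-\underline z),\qquad K^\circ_{ij}=\frac{\tau}{1+\phi_{ij}z_{ij}^\alpha},$$

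and we put $R^\circ=\rho(K^\circ)$.

Suppose that $\underline\phi\,\underline z^\alpha>\omega_0$. For every $\sigma>0$, there is an instance of Problem 1 with floor at least $\omega_0$ whose designs correspond bijectively to the limiting designs and satisfy

$$e^{-\sigma}K^\circ\le K\le e^\sigma K^\circ,\qquad|C-C^\circ|\le\sigma m.\tag{8}$$

To obtain it, fix uniform rates with $\delta$ and $\bar\lambda/\delta$ small and $\beta/\delta$ close to $\tau$. Take $s_{ij}=s$ large, noting that

$$\frac{s^{u_3+1}}{u_3}\big((s-\phi)^{-u_3}-(s-\underline\phi)^{-u_3}\big)\to\phi-\underline\phi$$

uniformly on bounded intervals. Finally, replace the prices and the bounds on $\phi$ and $\psi$ by nearby positive rationals, and match the intervals affinely. These choices do not depend on the graph and preserve equalities between cost functions. They also give (8) for the matrix $K^0$ obtained by setting $\bar\lambda=0$ in (3).

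For each class, we will construct limiting instances, a number $\sigma=\Theta(\zeta^3)$, and a budget $b^\circ=b_0m$, where $0<b_0=O(\zeta)$ is independent of $H$. They will have the following properties:

- **(Y°)** If $H$ is colorable, some design has $C^\circ=b^\circ$ and $R^\circ\le e^\sigma$.
- **(N°)** In the other case, no design has both $C^\circ\le b^\circ+5\sigma m$ and $R^\circ\le e^{5\sigma}$.

These properties imply Theorem 2. Multiply $\tau$ by $e^{-3\sigma}$, apply (8), and let $b/m$ be a fixed rational in $[b_0+\sigma,b_0+2\sigma]$. In the first case, some design has $C\le b$ and $R\le e^{-\sigma}$. In the second, every design with $C\le b+2\sigma m$ has $R\ge e^\sigma$, and $2\sigma m=\Omega(\zeta^2)b$.

### B. General instances

The construction uses the invariance of $R^\circ$ under diagonal similarity. The constraint has no curvature in these directions, so even a slight concavity of the cost forces each edge toward one of two states. We arrange the states so that the diagonal scaling encodes a coloring.

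Set

$$\underline\phi=1,\qquad\underline z^\alpha=\alpha-3\zeta,\qquad\bar z^\alpha=\alpha-2\zeta,\qquad\Delta=\frac{\zeta}{6\kappa}.$$

Then $\underline\phi\,\underline z^\alpha>\omega_0$. The bound $\bar\phi\ge2$ will be chosen last. The following lemma is proved in Appendix C.

**Lemma 4.** *For $k\in\{1,3\}$, there are prices $A_k,B_k>0$ and numbers $\mu_k=O(1)$ and $0<b_k=O(\zeta)$ with the following properties. For $\phi\ge1$ and $z\in[\underline z,\bar z]$, put*

$$t=\log(1+\phi z^\alpha),\qquad V=A_k(\phi-1)+B_k(z-\underline z)-b_k-(t-\mu_k).$$

1. *Each of the values $t=\mu_k\pm k\Delta/2$ is attained at a point with $V=0$ and $\phi\le2$.*
2. *We always have $V\ge-O(\zeta^4)$.*
3. *If $t$ is at distance at least $\gamma\Delta/8$ from both values, then $V\ge\Omega(\zeta^3)$.*

Let $H$ be an input to (V). We take a *core node* for each vertex of $H$. For each ordered adjacent pair $(h,h')$, we add a *middle node*, an arc of type 1 from $h$ to it, and an arc of type 3 from it to $h'$. We then replace every node by $N$ copies, and every arc by the $N^2$ arcs between the corresponding copies. Theorem 2 uses $N=1$, and Theorem 3 will use large $N$.

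The graph $\mathcal G$ is obtained by forgetting the directions. Each node $i$ has equal in-degree and out-degree $D_i$, which is $4N$ for core nodes and $N$ for middle nodes. An arc $(i,j)$ of type $k$ receives the prices $A_{ij}=A_k$, $A_{ji}=0$ and $B_{ij}=B_k$. We set

$$\tau=\frac{e^{(\mu_1+\mu_3)/2}}{2N},\qquad b^\circ=\frac{b_1+b_3}{2}\,m.$$

We write a positive vector $v$ as $v_i=e^{g_i}$ on core nodes and $v_i=\frac12e^{(\mu_1-\mu_3)/2}e^{g_i}$ on middle nodes. For an arc $(i,j)$ of type $k$, let $t_{ij}$ and $V_{ij}$ be the quantities of Lemma 4 at $(\phi_{ij},z_{ij})$. Then

$$\frac{K^\circ_{ij}v_j}{v_i}=\frac{e^{r_{ij}}}{D_i},\qquad r_{ij}:=\mu_k-t_{ij}+g_j-g_i.\tag{9}$$

Since in-degrees equal out-degrees, the differences $g_j-g_i$ sum to zero over the arcs. Therefore

$$C^\circ-b^\circ=\sum_{\rm arcs}(V_{ij}-r_{ij}).\tag{10}$$

We first prove (N°). Fix a design, and let $v$ be the right Perron vector of $K^\circ$. Discarding the entries opposite to the arcs, (9) gives $\sum_{j:\,i\to j}e^{r_{ij}}\le R^\circ D_i$. Summing over $i$ and adding (10), we obtain

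$$C^\circ-b^\circ+(R^\circ-1)m\ge\sum_{\rm arcs}\big(V_{ij}+e^{r_{ij}}-1-r_{ij}\big).\tag{11}$$

Call an arc of type $k$ *good* if $|r_{ij}|\le\gamma\Delta/8$ and $t_{ij}$ is within $\gamma\Delta/8$ of one of the values $\mu_k\pm k\Delta/2$. Call it *bad* otherwise. By Lemma 4, every summand in (11) is at least $-O(\zeta^4)$, and the summand of a bad arc is at least $\Omega(\zeta^3)$.

Let $f$ be the fraction of bad arcs. Choose one copy of each node, independently and uniformly, and choose $U$ uniformly in $[0,1)$. Using the chosen copies, give each vertex $h$ of $H$ the color

$$\lfloor g_h/\Delta+U\rfloor \bmod 3.$$

For a uniformly random ordered adjacent pair $(h,h')$, both arcs of the chosen path from $h$ to $h'$ are good with probability at least $1-2f$. In that event, $(g_{h'}-g_h)/\Delta$ is within $\gamma/2$ of

$$\{\pm\tfrac12\pm\tfrac32\}=\{\pm1,\pm2\},$$

so the two colors agree with conditional probability at most $\gamma/2$. Every coloring has a fraction at least $\gamma$ of monochromatic edges. Thus $\gamma\le2f+\gamma/2$, that is, $f\ge\gamma/4$.

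The right side of (11) is therefore $\Omega(\zeta^3)m$. This gives (N°) for a suitable $\sigma=\Theta(\zeta^3)$, independent of $N$ and $\bar\phi$.

To prove (Y°), take a proper coloring of $H$ by $\{0,1,2\}$. On the copies of each vertex, let $g$ equal $\Delta$ times its color. For each ordered adjacent pair, write $g_{h'}-g_h=\pm\Delta/2\pm3\Delta/2$. Give the arcs of the corresponding paths the points of Lemma 4(1) with these signs, and choose $g$ on the middle nodes so that $r_{ij}=0$ on all arcs.

By (10), we have $C^\circ=b^\circ$. Set the opposite cutting rates, whose price is zero, to $\bar\phi$. Each row of $K^\circ$ then has at most $4N$ opposite entries, each of size $O(1/(N\bar\phi))$. Since $\max v/\min v=O(1)$, (9) gives

$$K^\circ v\le(1+O(1/\bar\phi))v\le e^\sigma v\tag{12}$$

for sufficiently large $\bar\phi$. This proves (Y°).

### C. Symmetric instances

Let $\mathcal G=H$ be an input to (E). Let $y(w)=(1/w-1)^{1/\kappa}$ be the inverse of $w(y)$, and put $w_0=1/(1+\omega_c)+2\zeta$. The zero of (7) at $\omega_c$ is simple. Hence $y'=-\Theta(1)$ and $y''=-\Theta(\zeta)$ on $[w_0-\zeta,w_0+\zeta]$.

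We let both $\phi$ and $z$ range over $[\underline y,\bar y]$, where $\underline y=y(w_0+\zeta)$ and $\bar y=y(w_0-\zeta)$. Then $\underline\phi\,\underline z^\alpha=\underline y^\kappa=\omega_c-O(\zeta)>\omega_0$. We set

$$A_{ij}=\frac1{2\kappa},\qquad B_{ij}=\frac\alpha\kappa,\qquad\tau=\frac1{3w_0}.$$

As in Section IV B, we may assume $\phi_{ij}=\phi_{ji}$. Write $1/(1+\phi_{ij}z_{ij}^\alpha)=w_0+\xi_{ij}$, so that $|\xi_{ij}|\le\zeta$. By the weighted inequality of arithmetic and geometric means, the cost of an edge satisfies

$$\frac{\phi_{ij}+\alpha z_{ij}}{\kappa}-\underline y\ge y(w_0+\xi_{ij})-\underline y,\tag{13}$$

with equality when $\phi_{ij}=z_{ij}$.

Put $S_i=\sum_{j\sim i}\xi_{ij}$. Since $K^\circ$ is symmetric, we have $\|K^\circ\mathbf 1\|^2\le n(R^\circ)^2$, or equivalently

$$9w_0^2\,n\big((R^\circ)^2-1\big)\ge\sum_i(6w_0S_i+S_i^2).\tag{14}$$

Define

$$
\begin{gathered}
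J(\xi)=y(w_0+\xi)-y(w_0)-y'(w_0)\xi,\qquad \mu=\frac{|y'(w_0)|}{6w_0},\\
b^\circ=\frac n2\big(y(w_0-\zeta)+y(w_0)+y(w_0+\zeta)-3\underline y\big).
\end{gathered}
$$

Then $\mu=\Theta(1)$ and $0<b^\circ/m=O(\zeta)$. We sum (13) around every vertex and add $\mu$ times (14). The linear terms cancel, leaving

$$2(C^\circ-b^\circ)+9\mu w_0^2\,n\big((R^\circ)^2-1\big)\ge\sum_i\Lambda_i,\tag{15}$$

where

$$\Lambda_i=\sum_{j\sim i}J(\xi_{ij})-J(\zeta)-J(-\zeta)+\mu S_i^2.$$

Color each edge by a point of $\{-\zeta,0,\zeta\}$ nearest to $\xi_{ij}$. Appendix D shows that

$$\Lambda_i\ge-O(\zeta^4)\ \text{ at every vertex},\qquad\Lambda_i\ge\Omega(\zeta^3)\ \text{ at a conflict}.\tag{16}$$

If every coloring has at least $\gamma n$ conflicts, the right side of (15) is $\Omega(\zeta^3)n$. Since $m=3n/2$, this gives (N°).

If instead $H$ has a proper edge coloring, use its colors as the values $\xi_{ij}\in\{-\zeta,0,\zeta\}$, and take $\phi_{ij}=z_{ij}=y(w_0+\xi_{ij})$. All row sums of $K^\circ$ equal 1, and $C^\circ=b^\circ$. This gives (Y°) and completes the proof of Theorem 2. ∎

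## VI. Hardness for the Exact Process

In this section, we prove Theorem 3. We use the instances of Section V B, converted as in Section V A. Only $\tau$ depends on $N$, so we can take $\beta$ proportional to $1/N$ and keep the other rate bounds and the cost functions fixed. Here and in Appendix E, constants may depend on these fixed data, but not on $H$, $N$ or the design.

Recall that $K^0$ is the matrix (3) with $\bar\lambda=0$. The following lemma, proved in Appendix E, relates it to the exact process on these networks.

**Lemma 5.** *There is $c_1>0$ such that the following statements hold for all sufficiently large $N$ and every design.*

1. *If $K^0v\le e^{-\sigma}v$ for some $v>0$, then the expected number of infections from any single initial node is at most $(\max v/\min v)/(1-e^{-\sigma})$.*
2. *If $\rho(K^0)\ge e^\sigma$, then from some single initial node, at least $c_1N$ nodes become infected with probability at least $c_1$.*

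If $H$ is colorable, then (8) and (12), with the rescaling of $\tau$, give a design of cost at most $b$ with $R<1$ and $K^0v\le e^{-\sigma}v$, where $\max v/\min v=O(1)$. Part 1 applies. In the other case, every design of cost at most $(1+\Omega(\zeta^2))b$ has $\rho(K^0)\ge e^\sigma$, and part 2 applies.

The network has $n=5|H|N$ nodes, where $|H|$ is the number of vertices of $H$. Taking $N\ge(5|H|/c_1)^{1/\epsilon}$ ensures that $c_1N\ge n^{1-\epsilon}$, and such an $N$ can be chosen polynomial in $|H|$. This proves Theorem 3. ∎

## VII. Conclusion

We have determined when the spectral design problem of Ogura and Preciado remains tractable after reconnecting rates with cost $\psi^{-u}$ are added to it. Unless P = NP, the boundary lies at effective cutting rate $1/u$ for general instances and $1/(2u+1)$ for symmetric ones. Below the boundary, the unavoidable loss in the reproduction number is of cubic order in the distance, and a convex program attains this order. For general instances, hardness persists for outbreak sizes in the exact process. We have not determined the constant in the cubic law, or the best approximation ratio for the cost when no margin is allowed.

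## Appendix A: Derivation of (4)

By Perron–Frobenius theory, (2) holds if and only if there are positive vectors $p,q$ such that, with $I_i=\beta_i\sum_{k\sim i}q_{ki}$,

$$I_i\le d_ip_i,\qquad\psi_{ij}p_i+I_i\le(d_i+\phi_{ij}+\psi_{ij})q_{ij}.$$

These inequalities imply $q_{ij}\ge I_i/(d_i(1+\omega_{ij}))$. Hence $I_j\ge\sum_iI_iK_{ij}$, and so $R\le1$.

Conversely, suppose that $R\le1$, and let $\pi$ be a positive left Perron vector of $K$. Set $p_i=\pi_i/d_i$ and $q_{ij}=p_i/(1+\omega_{ij})$. Then $I_i=R\pi_i\le\pi_i$, and both inequalities hold. ∎

## Appendix B: Concavity of $F$

By continuity, it suffices to consider $\phi>0$. We differentiate along a line in $(d,\phi,z)$, and write

$$\xi_1=\dot d/d,\qquad\xi_2=\dot\phi/\phi,\qquad\xi_3=\dot z/z,\qquad\theta=\frac d{d+z^{-\alpha}}.$$

For $\omega=\phi/(d+z^{-\alpha})$ and $\ell=\log\omega$, we have

$$
\begin{aligned}
\dot\ell&=-\theta\xi_1+\xi_2+(1-\theta)\alpha\xi_3,\\
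\ddot\ell&=-\xi_2^2-(1-\theta)\alpha(\alpha+1)\xi_3^2+\big(\theta\xi_1-(1-\theta)\alpha\xi_3\big)^2\\
&\le\theta\xi_1^2-\xi_2^2-(1-\theta)\alpha\xi_3^2,
\end{aligned}\tag{17}
$$

where the last step uses the convexity of the square.

Let $G_1,G_2$ be the first two derivatives of $G(e^\ell)$ with respect to $\ell$, and put $L=\max(\omega,\alpha)$. These derivatives are continuous, and on both branches of $G$,

$$0<G_1\le\frac L{1+L},\qquad G_2=\frac{G_1}{1+L}.$$

In particular, $1/G_1-\theta\ge1/L$. Writing $Q=\xi_1^2/L+\xi_2^2+(1-\theta)\alpha\xi_3^2$, we obtain

$$\frac{\ddot F}{G_1}=-\frac{\xi_1^2}{G_1}+\ddot\ell+\frac{\dot\ell^2}{1+L}\le-Q+\frac{\dot\ell^2}{1+L}.$$

The Cauchy–Schwarz inequality gives

$$\dot\ell^2\le\big(\theta^2L+1+(1-\theta)\alpha\big)Q\le(1+L)Q.$$

Hence $\ddot F\le0$.

If $d$ is fixed, then $\xi_1=0$, and (17) with Cauchy–Schwarz gives $\dot\ell^2\le-\kappa\ddot\ell$. Thus $y=e^{\ell/\kappa}$ is concave, as used in Section IV B.

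If $\phi$ is also fixed and $\alpha\le1$, then $\dot\ell^2\le-\ddot\ell$. In that case $\omega$, and hence $\log(1+\omega)$, is concave in $z$. By Kingman's theorem, $R$ is then convex in $(\log\beta,z)$ for every floor, as remarked in Section III. ∎

## Appendix C: Proof of Lemma 4

For $\theta>1$, put $\omega_-=\bar z^\alpha\theta^{-\alpha}$, $\omega_+=\bar z^\alpha\theta$ and $t_\pm=\log(1+\omega_\pm)$. Choose $\theta$ so that $t_+-t_-=k\Delta$. Then

$$\omega_+-\omega_-=(1+\omega_-)(e^{k\Delta}-1)\le6\kappa\Delta=\zeta.$$

It follows that $\alpha-3\zeta\le\omega_-<\omega_+\le\alpha-\zeta$ and $\theta\le2$.

Put $\tilde z=\theta z/\bar z$ and $s=\phi\tilde z^\alpha=(e^t-1)/\omega_-$. The constraints $\phi\ge1$ and $z\le\bar z$ give $\tilde z\le\min(s^{1/\alpha},\theta)$. The function $\phi+\alpha\tilde z=s\tilde z^{-\alpha}+\alpha\tilde z$ is convex in $\tilde z$, with unconstrained minimum at $s^{1/\kappa}$. Therefore

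$$\phi+\alpha\tilde z\ge\chi(s):=\begin{cases}1+\alpha s^{1/\alpha},&s\le1,\\ \kappa s^{1/\kappa},&1\le s\le\theta^\kappa,\\ \theta^{-\alpha}s+\alpha\theta,&s\ge\theta^\kappa.\end{cases}$$

Equality holds at the admissible points $(\phi,z)=(1,\underline z)$, $(1,\bar z/\theta)$ and $(\theta,\bar z)$. Their values of $t$ are $t_0:=\log(1+\underline z^\alpha)$, $t_-$ and $t_+$, respectively.

Let $P(t)=A_k\chi((e^t-1)/\omega_-)$, with $A_k>0$ chosen so that $P(t_+)-P(t_-)=t_+-t_-$. Set

$$B_k=\frac{A_k\alpha\theta}{\bar z},\qquad\mu_k=\frac{t_-+t_+}2,\qquad b_k=P(t_-)-P(t_0)+\frac{k\Delta}2.$$

Then

$$V\ge W(t):=P(t)-P(t_-)-(t-t_-),$$

with equality at the three points above. Since $W(t_\pm)=0$, part 1 follows.

The derivative $P'$ is positive and continuous. With $\omega=e^t-1$, direct differentiation on the three intervals gives

$$\frac{P''}{P'}=\begin{cases}(1+\omega-\alpha)/(\alpha\omega)=\Theta(1),&t_0<t<t_-,\\ (\omega-\alpha)/(\kappa\omega)=-\Theta(\zeta),&t_-<t<t_+,\\ 1,&t>t_+.\end{cases}$$

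By the mean value theorem, $P'=1$ somewhere in $(t_-,t_+)$. The first two intervals have length $O(\zeta)$. Hence $P'=1+O(\zeta^2)$ on $[t_-,t_+]$, $P'=1+O(\zeta)$ on $[t_0,t_-]$, and $P'\ge1/2$ on $[t_0,\infty)$. In particular, $0<b_k=O(\zeta)$.

Let $\varrho$ be the distance from $t$ to $\{t_-,t_+\}$. On $[t_-,t_+]$, we have $W''\le-\Omega(\zeta)$, and so

$$W(t)\ge\Omega(\zeta)(t-t_-)(t_+-t)\ge\Omega(\zeta^2)\varrho.$$

Outside this interval, we have $W''\ge\Omega(1)$, while $|W'(t_\pm)|=O(\zeta^2)$. Thus

$$W(t)\ge\Omega(\varrho^2)-O(\zeta^2)\varrho.$$

These two bounds imply parts 2 and 3. ∎

## Appendix D: Derivation of (16)

Let $\xi\in[-\zeta,\zeta]^3$ list the values at a vertex, and let $S$ be their sum. By moving coordinates toward zero, we obtain $\xi'\in[-\zeta,\zeta]^3$ with sum zero and $\|\xi-\xi'\|_1=|S|$. Since $|J'|=O(\zeta^2)$, this changes $\sum_kJ(\xi_k)$ by at most

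$$O(\zeta^2)|S|\le\tfrac12\mu S^2+O(\zeta^4).$$

The vector $\xi'$ is majorized by $(\zeta,0,-\zeta)$. The function $J(\xi)+c_2\zeta\xi^2$ is concave for some $c_2=c_2(u)>0$, and $J(0)=0$. Karamata's inequality therefore gives

$$\Lambda_i\ge c_2\zeta\big(2\zeta^2-\|\xi'\|_2^2\big)+\tfrac12\mu S^2-O(\zeta^4).\tag{18}$$

The zero-sum vectors in $[-\zeta,\zeta]^3$ form a hexagon whose corners are the permutations of $(\zeta,0,-\zeta)$. On this hexagon, $\|\xi'\|_2^2\le2\zeta^2$, with equality only at the corners. This proves the first bound in (16).

At a conflict, $\xi$ is at distance at least $\zeta/2$ from every corner in the maximum norm. Hence either $|S|\ge\zeta/4$, or $\xi'$ is at distance at least $\zeta/4$ from every corner. In the latter case, scaling and compactness give $2\zeta^2-\|\xi'\|_2^2=\Omega(\zeta^2)$. In both cases, (18) gives the second bound. ∎

## Appendix E: Proof of Lemma 5

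*Part 1.* The chain is finite and the infection dies out almost surely, so $P_i=\int_0^\infty p_i\,dt$ and $Q_{ij}=\int_0^\infty q_{ij}\,dt$ are finite. The expected number of infections of node $i$ is at most

$$I_i:=p_i(0)+\beta\sum_{k\sim i}Q_{ki}.$$

Integrating (1) and using $q_{ij}(0)=p_i(0)$, we obtain

$$\delta P_i\le I_i,\qquad(\delta+\phi_{ij}+\psi_{ij})Q_{ij}\le\psi_{ij}P_i+I_i.$$

It follows that $I_j\le p_j(0)+\sum_iI_iK^0_{ij}$. Multiplying by $v_j$ and summing gives $(1-e^{-\sigma})\sum_jI_jv_j\le\max v$, which proves the claim.

*Part 2.* We compare first infectious periods with a random directed graph, as is standard for epidemics with removal [15]. Independently for each node $i$, sample an exponential time $T_i$ of rate $\delta$. For each neighbor $j$, independently sample a Poisson process of rate $\beta$ and a two-state chain. The chain starts in the state "present", leaves it at rate $\phi_{ij}$, and returns at rate $\psi_{ij}$. Write $i\Rightarrow j$ if a Poisson point occurs before $T_i$ while this chain is present.

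When $i$ is first infected, every edge from $i$ to a node $j$ that has never been infected is still present. We may therefore use $T_i$ as the first infectious period of $i$. We may also use the sampled chain and Poisson process on that edge until $i$ recovers or $j$ is infected. All other transitions use fresh randomness. In this realization of the ASIS process, every node reachable from the initial node through $\Rightarrow$ is eventually infected.

The expected time that the chain is present before $T_i$ is

$$\int_0^\infty e^{-\delta t}\,\frac{\psi_{ij}+\phi_{ij}e^{-(\phi_{ij}+\psi_{ij})t}}{\phi_{ij}+\psi_{ij}}\,dt=\frac{K^0_{ij}}\beta.$$

This time is at most $T_i$, and $K^0_{ij}=\Theta(1/N)$ for all adjacent nodes. Using $1-e^{-x}\ge x-x^2/2$, we find

$$\Pr(i\Rightarrow j)\ge K^0_{ij}-(\beta/\delta)^2=(1-O(1/N))K^0_{ij}.\tag{19}$$

Let $v$ be the right Perron vector of $K^0$, normalized by $\max v=1$. Copies of the same node have the same neighbors, so their entries in $v$ agree up to a constant factor. Also $\rho(K^0)=O(1)$. For $j\sim i$, restricting the $i$th eigenvalue equation to the $N$ copies of $j$ shows that $v_j=O(v_i)$.

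Start at a node with $v_i=1$, and explore the reachable set by revealing the outgoing arrows of one reached node at a time. Let $Z$ be the total $v$-weight of the nodes that are reached but not yet processed. Processing $i$ changes $Z$ by $Y-v_i$, where $Y$ is the weight of the newly reached nodes. As long as fewer than $c_1N$ nodes have been reached, (19) gives, conditionally on the past,

$$E[Y]\ge(1-O(1/N))\big(\rho(K^0)-O(c_1)\big)v_i\ge(1+\sigma/2)v_i$$

for small $c_1$ and large $N$.

Given $T_i$, the number of outgoing arrows is at most a Poisson variable of mean $8N\beta T_i$. Its second moment is therefore $O(1)$, and so $E[Y^2]=O(v_i^2)=O(v_i)$. For a sufficiently small constant $s>0$,

$$E\big[e^{-s(Y-v_i)}\big]\le\exp\big(sv_i-sE[Y]+\tfrac12s^2E[Y^2]\big)\le1.$$

Thus $e^{-sZ}$ is a bounded supermartingale until $Z=0$ or $c_1N$ nodes have been reached. It starts at $e^{-s}$. By optional stopping, at least $c_1N$ nodes are reached with probability at least $1-e^{-s}$. Decreasing $c_1$ if necessary completes the proof. ∎

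## Appendix F: Gap Coloring Problems

For some $\gamma_1>0$, it is NP-hard to distinguish satisfiable 3CNF formulas from those in which every assignment violates a fraction at least $\gamma_1$ of the clauses, even if every variable occurs exactly five times [16].

Holyer [14] maps a formula to a cubic graph that is 3-edge-colorable whenever the formula is satisfiable. The graph consists of two joined copies of an assembly of gadgets, in which a pair of edges carries the value "true" when its colors agree. The gadgets have the following properties under proper colorings:

- A variable gadget has one output pair per occurrence, and all its outputs carry the same value.
- An inverter, placed on each negated occurrence, reverses the value.
- A clause gadget cannot have three false inputs.

For our formulas the gadgets have bounded size, so the number of vertices is linear in the number of clauses. Given an edge coloring with $k$ conflicts, read each variable from one of its outputs in the first copy. A clause is satisfied unless there is a conflict in its own gadget, in one of its inverters, or in the gadget of one of its variables. At most $5k$ clauses are therefore violated, which gives a constant gap.

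Any parallel edge can be removed by splicing into it a copy of $K_4$ minus an edge. The two outer edges of this insert have the same color in every proper coloring, so colorability and a constant gap are preserved. A graph with the gap property has a component with that property, so an algorithm for connected graphs would suffice for all graphs. This proves the hardness of (E).

The line graph of a connected simple cubic graph on $n$ vertices is connected and 4-regular, and has $3n$ edges. Distinct conflicts give distinct monochromatic edges in it. Dividing the gap by 3 proves the hardness of (V). ∎
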